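# A Short Convergence Proof for Implicit Trajectory Planning: A Lyapunov Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the convergence theorem of Zheng, Simpson-Porco and Mallada for implicit trajectory planning. The objective is smooth and uniformly strongly convex, the plant has a vector relative degree throughout its domain, and the gains are Hurwitz. We show that the distance to the time-varying minimizer and the objective gap are both bounded through one sum of squares, which decays exponentially for as long as the closed-loop solution exists. The argument uses only calculus and the factorization of a polynomial. It keeps the original control law and rate, makes the constant explicit, and halves the bound on the objective gap. When the linearizing coordinates are a diffeomorphism onto the whole space, we also prove that solutions exist for all time, so that convergence is global. An example shows that this last hypothesis cannot be omitted.

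## I. Introduction

Many tasks for autonomous systems are easier to describe by a cost that changes in time than by a reference trajectory. Zheng, Simpson-Porco and Mallada [1] proposed a feedback law that acts on such a cost directly. Their main result [1, Theorem 6] states that this law drives the output of a feedback linearizable system to the moving minimizer at an exponential rate.

The proof in [1] is not long, but it has several layers. It cites the exact linearization theorem, proves a differentiation lemma by induction, and cites a bound for the exponential of a Hurwitz matrix. It then obtains its two estimates separately, one of them from a vector mean-value formula. Finally, it reduces unequal relative degrees to equal ones.

We replace these layers by one direct computation. More precisely, we factor the differential equation that the controller imposes on the gradient into first-order equations. After a rescaling, the sum of the squared norms of their unknowns decays at the required rate, and a single Taylor inequality bounds both errors by that sum. The same variables rule out finite escape when the linearizing coordinates are global. That question is not addressed in [1].

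The closest earlier work, apart from [1], is the extension by the same authors to flat systems and constraints [2]. Its unconstrained result retains the differentiation lemma, the Hurwitz target system and the estimates of [1]. Input constraints are considered in [3]. The case of a single integrator is due to Fazlyab, Paternain, Preciado and Ribeiro [4, Proposition 1]. For time-invariant objectives, Lyapunov designs that regulate the gradient appear in [5] for first-order dynamics and in [6] for second-order dynamics.

The devices used here are classical. Putzer [7] used a cascade of first-order equations to avoid the Jordan form, and Nguyen and Sreenath [8] used one to handle barrier functions of high relative degree. Rescaling a triangular system so that the Euclidean norm becomes a Lyapunov function is explained by Arnold [9, §22]. The convexity inequalities are in [10, §9.1.2], and the differentiation of outputs is in [11, Chapter 5]. Our contribution is to combine them into a self-contained proof of the theorem of [1].

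Section II fixes the plant and the inner feedback. Section III gives the objective and two motivating examples. Section IV states the theorem and compares the proofs, and Section V examines the scope of the hypotheses. The proofs are in the Appendix.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^m$ or $\mathbb C^m$ and for the induced matrix norm, and $z^{\mathsf H}$ for the conjugate transpose. The Lie derivative of $h$ along $f$ is $L_fh$. A superscript $(j)$ denotes the $j$-th total time derivative, and $D=d/dt$.

## II. Preliminaries

### A. Vector Relative Degree

As in [1], the plant and its dynamic compensator are

$$\dot x=f(x)+G(x)u,\qquad y=h(x),\tag{1}$$

$$u=\beta_0(x,\zeta)+\beta_1(x,\zeta)w,\qquad \dot\zeta=\gamma_0(x,\zeta)+\gamma_1(x,\zeta)w,\tag{2}$$

with $u,w,y\in\mathbb R^m$. The compensator may be absent, in which case $u=w$. The joint state $q=(x,\zeta)$ ranges over an open set $\mathcal Q\subset\mathbb R^n$ and satisfies an equation

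$$\dot q=\tilde f(q)+\tilde G(q)w.\tag{3}$$

We denote the columns of $\tilde G$ by $\tilde G_l$. These maps, and the Lie derivatives written below, are assumed to be at least $C^1$.

**Assumption 1** (Vector Relative Degree). There are integers $r_1,\dots,r_m\ge1$ such that, at every point of $\mathcal Q$,

1. $L_{\tilde G_l}L_{\tilde f}^{\,j}h_i=0$ for all $i,l$ and all $0\le j<r_i-1$;
2. the matrix $R$ with entries $R_{il}=L_{\tilde G_l}L_{\tilde f}^{\,r_i-1}h_i$ is invertible.

Put $p_i=L_{\tilde f}^{\,r_i}h_i$, and let $\Phi(q)$ be the vector of all $L_{\tilde f}^{\,j}h_i(q)$ with $0\le j<r_i$.

### B. Auxiliary Integrators

Let $k=\max_i r_i$. The inner feedback of [1] is

$$w=R^{-1}(v-p),\qquad v_i^{(k-r_i)}=s_i,\tag{4}$$

where $s\in\mathbb R^m$ is a new input. If $r_i=k$, the second equation means $v_i=s_i$. Otherwise it is realized by $k-r_i$ integrators, whose states $v_i,\dots,v_i^{(k-r_i-1)}$ are collected in a vector $\xi$.

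The controller computes the output derivatives from $(q,\xi)$ by

$$y_i^{(j)}=\begin{cases}L_{\tilde f}^{\,j}h_i(q),&0\le j<r_i,\\ v_i^{(j-r_i)},&r_i\le j<k.\end{cases}\tag{5}$$

The proof verifies that these are the true derivatives.

## III. Problem Statement

The output is required to approach

$$y^*(t)=\arg\min_{y\in\mathbb R^m}f_0(y,t).\tag{6}$$

**Assumption 2** (Objective Function). The function $f_0$ is $C^\infty$ on $\mathbb R^m\times[0,\infty)$, and there is $m_f>0$ with $\nabla_{yy}f_0(y,t)\succeq m_fI$ for all $(y,t)$.

Each $f_0(\cdot,t)$ is then coercive and strictly convex, so $y^*(t)$ exists and is unique. Along an output trajectory we abbreviate

$$g=\nabla_yf_0(y(t),t),\qquad Q=\nabla_{yy}f_0(y(t),t),\qquad b=\nabla_{yt}f_0(y(t),t).$$

The chain rule gives $\dot g=Q\dot y+b$. The two systems that motivate the design in [1] also suggest our proof.

### A. Example #1: Integrator

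For $\dot y=u$ and $a_0<0$, the input $u=Q^{-1}(a_0g-b)$ gives $\dot g=a_0g$. Thus $\|g\|^2$ decays exponentially, and no other quantity is needed.

### B. Example #2: Wheeled Mobile Robot

A unicycle whose speed is a compensator state has $k=2$ wherever that speed is nonzero. The controller now imposes a second-order equation, such as $\ddot g+2\dot g+g=0$, and $\|g\|^2$ can increase. However, for $0<\epsilon<1$ the variable $z=(\dot g+g)/\epsilon$ satisfies

$$\dot g=-g+\epsilon z,\qquad \dot z=-z.$$

The coupling has size $\epsilon$, so $\|g\|^2+\|z\|^2$ decays. The general proof introduces one such variable for each additional order.

## IV. Convergence for Arbitrary Vector Relative Degree

### A. The Control Law

Choose real gains $a_0,\dots,a_{k-1}$ such that

$$\chi(\lambda):=\lambda^k-\sum_{i=0}^{k-1}a_i\lambda^i=\prod_{j=1}^k(\lambda-\lambda_j),\qquad \mu:=\max_j\Re\lambda_j<0.\tag{7}$$

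The $\lambda_j$ may be complex or repeated. They are the eigenvalues of the block companion matrix $H$ of [1], so (7) says that $H$ is Hurwitz. The control law of [1] consists of (2), (4) and

$$s=y^{(k)}_{\rm imp}:=Q^{-1}\Big[\sum_{i=0}^{k-1}a_ig^{(i)}-\sum_{l=1}^{k-1}\binom{k-1}{l}Q^{(l)}y^{(k-l)}-b^{(k-1)}\Big].\tag{8}$$

Every time derivative in the bracket has order at most $k-1$. Expanded by the chain rule, (8) is therefore a smooth function of $(t,y,\dots,y^{(k-1)})$. Through (5), it is a feedback of $t$ and the state $(q,\xi)$.

### B. The Convergence Theorem

The text of [1] uses a state diffeomorphism to identify (3) with a linear system. For a global conclusion this diffeomorphism must be global, although the numbered assumptions of [1] do not say so. We state the requirement explicitly, and Section V-A shows that the global claim is false without it.

**Assumption 3** (Global Coordinates). We have $r_1+\dots+r_m=n$, and $\Phi$ is a diffeomorphism of $\mathcal Q$ onto $\mathbb R^n$.

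**Theorem 1** (Convergence of Implicit Trajectory Planning). *Let Assumptions 1 and 2 hold, and apply the control law (2), (4), (8) to the plant (1), with gains satisfying (7). Fix $0<\epsilon<-\mu$ and put*

$$\alpha=-\mu-\epsilon,\qquad \kappa=\frac{1+\max_j|\lambda_j|}{\epsilon},\qquad c^2=\sum_{j=0}^{k-1}\kappa^{2j},\qquad C^2=\frac{c^2}{m_f^2}\sum_{j=0}^{k-1}\|g^{(j)}(0)\|^2,$$

*with $c,C\ge0$.*

*(i) Every closed-loop solution starting at $t=0$ satisfies, throughout its interval of existence,*

$$\|y(t)-y^*(t)\|\le Ce^{-\alpha t},\qquad 0\le f_0(y(t),t)-f_0(y^*(t),t)\le\tfrac12m_fC^2e^{-2\alpha t}.\tag{9}$$

*(ii) If Assumption 3 also holds, every initial state $(q,\xi)$ gives a unique solution on $[0,\infty)$. Hence the output converges to $y^*(t)$ globally and exponentially.*

*Proof:* See Appendices A and B.

Theorem 1 covers [1, Theorem 6], and the case $r_1=\dots=r_m$ is [1, Theorem 5]. Part (i) does not need $\sum_i r_i=n$, and the factor $\frac12$ in (9) is absent from [1].

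The constant $c$ in the proof of [1] is any number with $\|e^{Ht}\|\le ce^{-\alpha t}$ for $t\ge0$. We do not need such a number, but (9) holds with it too. Indeed, (10) below says that $(g,\dots,g^{(k-1)})$ evolves by $e^{Ht}$, so $\|g(t)\|\le m_fCe^{-\alpha t}$ with that choice of $c$, and (13) applies.

The following table compares the two arguments.

| Step | In [1] | Here |
|---|---|---|
| Plant | Exact linearization theorem, two cases | Definition of relative degree, one case |
| Gradient equation | Lemma proved by induction | Leibniz's rule |
| Decay | Cited matrix-exponential theorem | Derivative of a sum of squares |
| Two estimates | Vector mean-value formula, then a separate convexity argument | One Taylor inequality |
| Existence for all time | Not addressed | From the same sum of squares |

The mean-value step in [1] also needs a repair, which our proof avoids. It asserts that $\nabla_yf_0(y,t)=\nabla_{yy}f_0(\eta,t)(y-y^*)$ for one point $\eta$ between $y^*$ and $y$. For $f_0=\frac12\|y\|^2+\frac14y_1^4+\frac16y_2^6$ and $y=(1,1)$, this requires $\eta=(\theta,\theta)$ with $3\theta^2=5\theta^4=1$, which is impossible. Averaging the Hessian over the segment would correct that step.

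## V. Examples

### A. Finite Escape Without Global Coordinates

Let $\dot x=u$ and $y=e^x$ on $\mathbb R$, and let $f_0=\frac12(y+1)^2$. Assumptions 1 and 2 hold, with $r_1=n=1$. Since $y>0$ and $y^*=-1$, no input can produce convergence. With $a_0=-1$, the law (8) gives

$$y(t)=(y(0)+1)e^{-t}-1,$$

and $x(t)\to-\infty$ as $t\uparrow\log(1+y(0))$. Part (i) holds up to that time, but the conclusion of part (ii) fails.

The unicycle of Section III-B also violates Assumption 3, because zero speed is excluded from $\mathcal Q$. Only part (i) applies to it.

### B. Multi-robot Navigation With a Barrier

A simulation in [1] uses two robots with positions $y_1,y_2$, smooth target paths $y_1^d,y_2^d$, and the objective

$$f_0=\|y_1-y_1^d(t)\|^2+\|y_2-y_2^d(t)\|^2+B(y),\qquad B(y)=\sigma\tan^2\frac{\pi\|y_1-y_2\|^2}{2d},$$

where $\sigma,d>0$. This objective is outside the theory of [1], because it is considered only on the convex set $\Omega=\{\|y_1-y_2\|^2<d\}$.

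The function $B$ is convex on $\Omega$, so we may take $m_f=2$ there. A minimizer exists in $\Omega$, since $f_0$ blows up at the boundary and at infinity. Appendix A evaluates $f_0$ only along segments in $\Omega$, so it proves (9) for solutions in $\Omega$ without change. In particular,

$$B(y(t))\le f_0(y(t),t)\le f_0(0,t)+C^2.$$

Thus no solution can end in finite time by approaching the barrier. This does not exclude the zero-speed singularity of the robots.

## VI. Conclusion

For a smooth, uniformly strongly convex objective, a plant with a vector relative degree, and Hurwitz gains, both estimates of [1] follow from one decaying sum of squares. They hold for as long as the solution exists, which is for all time when the linearizing coordinates are global. It remains to be seen whether the constrained designs of [2] admit an equally short analysis.

## Appendix

### A. Proof of Theorem 1(i)

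*Step 1: the gradient equation.* By Assumption 1 and the chain rule,

$$D\,L_{\tilde f}^{\,j}h_i=L_{\tilde f}^{\,j+1}h_i\quad(j<r_i-1),\qquad D\,L_{\tilde f}^{\,r_i-1}h_i=p_i+(Rw)_i=v_i.$$

Hence (5) holds and $y^{(k)}=s$. Differentiating $\dot g=Q\dot y+b$ a further $k-1$ times by Leibniz's rule, and substituting (8), gives

$$g^{(k)}=Qs+\sum_{l=1}^{k-1}\binom{k-1}{l}Q^{(l)}y^{(k-l)}+b^{(k-1)}=\sum_{i=0}^{k-1}a_ig^{(i)}.\tag{10}$$

That is, $\chi(D)g=0$.

*Step 2: the Lyapunov function.* Define

$$z_j=\epsilon^{-j}(D-\lambda_1)\cdots(D-\lambda_j)g\quad(0\le j\le k),\qquad V=\sum_{j=0}^{k-1}\|z_j\|^2.\tag{11}$$

Then $z_0=g$, $z_k=0$, and $\dot z_{j-1}=\lambda_jz_{j-1}+\epsilon z_j$. Since $2\Re(z_{j-1}^{\mathsf H}z_j)\le\|z_{j-1}\|^2+\|z_j\|^2$,

$$\dot V=2\sum_{j=1}^{k}\Big(\Re\lambda_j\,\|z_{j-1}\|^2+\epsilon\,\Re(z_{j-1}^{\mathsf H}z_j)\Big)\le2(\mu+\epsilon)V=-2\alpha V.$$

So $e^{2\alpha t}V(t)$ is nonincreasing. The moduli of the coefficients of the polynomial defining $z_j$ sum to at most $\kappa^j$. Therefore $\|z_j(0)\|\le\kappa^j\max_{i<k}\|g^{(i)}(0)\|$, and $V(0)\le m_f^2C^2$.

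*Step 3: the two estimates.* Taylor's formula for the scalar function $f_0(\cdot,t)$ gives, for all $y,y'$,

$$f_0(y',t)\ge f_0(y,t)+\nabla_yf_0(y,t)^{\mathsf T}(y'-y)+\tfrac{m_f}{2}\|y'-y\|^2.\tag{12}$$

Using (12) at the base point $y^*$, where the gradient vanishes, gives the first inequality below. Completing the square on the right of (12) and taking $y'=y^*$ gives the second:

$$m_f^2\|y-y^*\|^2\le2m_f\big(f_0(y,t)-f_0(y^*,t)\big)\le\|\nabla_yf_0(y,t)\|^2.\tag{13}$$

At $y=y(t)$, the last term is $\|z_0\|^2\le V(t)\le m_f^2C^2e^{-2\alpha t}$. This proves both estimates in (9). ∎

### B. Proof of Theorem 1(ii)

The closed-loop vector field is $C^1$. We use the standard existence and continuation theorem [12, Chapter II]: each initial state has a unique maximal solution on an interval $[0,T)$, and if $T<\infty$, this solution does not remain in any compact subset of the state domain.

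Suppose that $T<\infty$. By Step 2, all the $z_j$ are bounded on $[0,T)$. Applying (13) at $y(t)$ and at $0$ gives

$$m_f\|y(t)\|\le m_f\|y(t)-y^*(t)\|+m_f\|y^*(t)\|\le\|z_0(t)\|+\|\nabla_yf_0(0,t)\|,$$

so $y$ is bounded on $[0,T)$.

For $1\le j<k$, the chain rule shows that $\epsilon^jz_j-Qy^{(j)}$ is a continuous function of $(t,y,\dots,y^{(j-1)})$, defined on all of $[0,\infty)\times\mathbb R^{mj}$. Since $\|Q^{-1}\|\le1/m_f$, it follows successively that $\dot y,\dots,y^{(k-1)}$ are bounded on $[0,T)$.

By (5), the vector $(\Phi(q),\xi)$ is then bounded. Under Assumption 3, $\Phi^{-1}$ is continuous on all of $\mathbb R^n$, so $(q,\xi)$ stays in a compact subset of the state domain. This contradiction shows that $T=\infty$. ∎
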